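# Which Invariances Survive Pixelation?

Claude

*Autonomous unpublished manuscript*

We study two questions about kernel methods for pixel data: (1) which features can be exactly invariant under whole-pixel shifts together with continuous transformations implemented by a finite stencil; and (2) what remains when one of the transformations is a rotation. The answers depend on the Lie algebra generated by the discretized transformations. We classify the ways in which this algebra can act on any large set of coupled frequencies, for periodic grids of large prime side and any dimension, with no assumption on the stencil coefficients. When that set consists of all nonzero frequencies, only two things can happen. Either every invariant is a function of two numbers, the total ink and one weighted energy, or the dimension is even, the transformations are quantized Hamiltonian flows, and every invariant is a function of the ink and the eigenvalues of a matrix built from the image. We then prove that rotation always leaves at most the two numbers. This holds for stencils of any order of accuracy, and for any treatment of the pixels outside a window covering a fixed fraction of the frame. A $p\times p$ image thus keeps at most two degrees of freedom, where the continuous group would suggest $p^2-3$. Part 1 gives the classification and Part 2 treats rotation.

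# Part 1: The Invariants of a Finite Stencil

## 1.1 Overview

Burges (1998) proposed building symmetries into a kernel by imposing one first order differential equation for each generator, and using the common solutions as features. The cost is governed by the Lie algebra that the generators produce under commutation. For one translation of $n$ pixels he found all $n-1$ solutions, and he showed that only the total ink is invariant under every finite sub-pixel shift by linear interpolation. He also observed that binning spoils the group law. Discretized generators therefore need not obey their continuous commutation relations. The cost of the method was left undetermined for the rotations, scalings and deformations used in tangent methods (Simard et al., 1992).

The loss of symmetry under sampling has since been measured in many ways (Azulay and Weiss, 2019; Gruver et al., 2023; Schlesinger et al., 2026), but measurements cannot show whether a better scheme would avoid it. Some schemes do close under commutation. Umbral calculus gives examples on infinite lattices, without the corresponding group actions (Levi et al., 2004). On finite grids there is the sine algebra (Fairlie et al., 1989; Hoppe, 1989), which Zeitlin (1991) used to discretize area-preserving flows; see also Modin and Preston (2024). Uniqueness and classification theorems for related algebras start from a bracket of prescribed form, or from one basis element per lattice point (Fletcher, 1990; Iohara and Mathieu, 2013). We assume nothing about the size or form of the generated algebra, and we know of no earlier classification in this generality.

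The proof has two ingredients. First, the shifts have simple joint spectrum, which restricts the representations that can occur. This idea is familiar in group theory (Testerman and Zalesski, 2014; Katz and Tiep, 2021), and we use it through the list of Howe (1995). Second, the symbol of a finite stencil has few zeros and few Fourier terms, which eliminates almost all of that list.

## 1.2 Generators, Components and Bands

Let $p$ be a prime, $G=\mathbf F_p^d$ and $\zeta=e^{2\pi i/p}$. In Part 1, "$p$ large" means that $p$ exceeds a bound depending only on the fixed parameters $d$, $s$ and $\delta$ below.

An image is a function $x:G\to\mathbf R$, and its *ink* is $\sum_z x(z)$. We write $x=\sum_k\hat x(k)e_k$, where $e_k(z)=\zeta^{k\cdot z}$. The shifts are $(T^wx)(z)=x(z+w)$. A *generator with $s$ taps* is an operator

$$J=\sum_{w\in B}c_wT^w,\qquad |B|\le s,\tag{1.1}$$

where the $c_w$ are arbitrary real functions of position. A *system* is any set of such generators.

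**Definition 1.1** An *invariant* of a system is a continuous function $F$ such that $F(e^{tJ'}x)=F(x)$ for all $t$, all $x$, and all shifted copies $J'=T^wJT^{-w}$ of its generators.

A shift invariant solution of Burges's equations $\nabla F(x)\cdot Jx=0$ is an invariant in this sense. Let $\mathfrak g_{\mathbf R}$ be the Lie algebra generated by the shifted copies, and $\mathfrak g$ its complexification. The matrices preserving $F$ form a closed group, so $F$ is preserved by $\exp\mathfrak g_{\mathbf R}$.

**Components.** An operator $N$ has *degree* $q$ if $T^wNT^{-w}=\zeta^{q\cdot w}N$ for all $w$. A generator splits by degree as

$$J=\sum_qJ_q,\qquad J_qe_k=a_q(k)e_{k+q},\qquad a_q(k)=\sum_{w\in B}\hat c_w(q)\zeta^{k\cdot w}.\tag{1.2}$$

We call the nonzero $J_q$ *components*. They span the same complex space as the shifted copies, so they generate $\mathfrak g$. Let $\Sigma$ be the set of their nonzero degrees. Since the $c_w$ are real, $J_q$ and $J_{-q}$ involve the same taps. The eigenvalue of $J_{-q}J_q$ on $e_k$ is

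$$f_q(k)=a_q(k)\,a_{-q}(k+q),\tag{1.3}$$

a combination of at most $s^2$ characters.

**Bands.** Draw an arrow $k\to k+q$ whenever $a_q(k)\ne0$ for some component. A *band* is a strongly connected component of this graph. If $f_q(k)\neq0$, then $k$ and $k+q$ lie in the same band.

In a suitable order of the bands all components are block triangular. The diagonal block of a band $S$ therefore makes $V_S=\operatorname{span}\{e_k:k\in S\}$ a module for $\mathfrak g$ and the shifts. A subspace stable under shifts is spanned by Fourier modes, so no proper nonzero subspace of $V_S$ is stable under both.

### 1.2.1 Two Counting Lemmas

**Lemma 1.1** Suppose $d=1$ or $p>s^2$. A nonzero combination of at most $s$ characters of $G$ has at most $(s-1)p^{d-1}$ zeros.

**Proof** For $d=1$ this is the inequality $|\operatorname{supp}f|+|\operatorname{supp}\hat f|\ge p+1$ of Tao (2005). In general, choose a direction along which the characters have distinct restrictions; fewer than $p$ hyperplanes must be avoided. Apply the first case on each line in that direction. ■

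Thus each $f_q$ has at most $2sp^{d-1}$ zeros. If $Y$ is a union of bands, it follows that

$$|Y\setminus(Y-q)|\le 2sp^{d-1}\qquad(q\in\Sigma).\tag{1.4}$$

**Lemma 1.2** Let $q_1,\dots,q_d$ be a basis of $G$. If $Y\neq\emptyset$ and $|Y\setminus(Y-q_j)|\le C|Y|/p$ for all $j$, then $|Y|\ge(p/(C+1))^d$.

**Proof** A line in direction $q_j$ which meets $Y$ either lies in $Y$ or contains a point of $Y\setminus(Y-q_j)$. The projection of $Y$ along $q_j$ therefore has at most $(C+1)|Y|/p$ points. By Loomis and Whitney (1949), the product of the sizes of these $d$ projections is at least $|Y|^{d-1}$. ■

Suppose $\Sigma$ spans $G$, which means that no nonzero shift commutes with all the generators. By Lemma 1.2 and Eq. (1.4), bands of size less than $\delta p^d$ contain at most a fraction $2sd/(\delta^{-1/d}-1)$ of all frequencies. For small $\delta$, nearly all frequencies therefore lie in large bands.

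## 1.3 Three Examples

Let $D_j$ be the central difference in direction $j$, so that $D_je_k=i\sin(2\pi k_j/p)e_k$.

**Translation:** If the coefficients are constant, then $\mathfrak g$ is abelian and each band is a single frequency. Burges's example is of this kind.

**Zoom:** Regard a planar image as a $p\times p$ matrix, and let $A=(zD+Dz)/2$ be the one dimensional scaling generator, which is skew symmetric. The generator $x\mapsto Ax+xA^T$ and its shifted copies lie in $\mathfrak{so}_p\oplus\mathfrak{so}_p$, acting on a tensor product. The singular values of $x$ are invariants.

**A Cellular Flow:** Take

$$J=\sin(2\pi z_1/p)D_2-\sin(2\pi z_2/p)D_1.\tag{1.5}$$

To leading order near the origin this is a rotation. Its degrees are $(\pm1,0)$ and $(0,\pm1)$, and $a_q(k)=\frac12\sin(2\pi\sigma(q,k)/p)$ with $\sigma(q,k)=q_1k_2-q_2k_1$. The nonzero frequencies form one band.

For any nondegenerate alternating form $\sigma$ on $G$ there are unitary *Weyl matrices* $W_k$, of size $p^{d/2}$, which form a basis of the matrices of that size and satisfy

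$$W_qW_k=\zeta^{\sigma(q,k)}W_{q+k},\qquad [W_q,W_k]=2i\sin(2\pi\sigma(q,k)/p)\,W_{q+k}.\tag{1.6}$$

In our example the Hermitian matrix $M(x)=\sum_{k\ne0}\hat x(k)W_k$ obeys $M(Jx)=\frac1{4i}[\sum_{q\in\Sigma}W_q,M(x)]$. Its eigenvalues are therefore invariants. This is Zeitlin's construction.

## 1.4 The Structure of a Large Band

Recall that a complex Lie algebra acting faithfully and irreducibly is a sum of simple ideals and possibly the scalars. The module is then a tensor product of irreducible *factors*, one for each simple ideal. The next theorem shows that all factors are of the kinds just seen.

**Theorem 1.1** Fix $d$, $s$ and $\delta\in(0,1]$, and let $p$ be large. For every system with $s$ taps and every band with $|S|\ge\delta p^d$, the module $V_S$ is a direct sum of irreducible $\mathfrak g$-modules. Each factor of each summand is either

(a) the defining module of $\mathfrak{sl}_m$, $\mathfrak{so}_m$ or $\mathfrak{sp}_m$, or its dual, or

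(b) the adjoint module of $\mathfrak{sl}_h$, where $h=p^j$ and $1\le j\le d/2$.

If $V_S$ is irreducible, every shift is a tensor product of operators on the factors, and in case (b) the shifts act on $\mathfrak{sl}_h$ by conjugation with an irreducible set of matrices.

We defer the proof to the Appendix. The following lemma will let us rule out sums and tensor products.

**Lemma 1.3** Let $p$ be large and let $S$ be a band with $|S|\ge p^d/2$.

(a) If $V_S$ is reducible, there is $q_0\ne0$ such that $S+q_0=S$ and every $f_q$ has period $q_0$ on $S$.

(b) Let $V_S$ be irreducible, with its factors grouped as $U_1\otimes U_2$, both of dimension greater than one. Write $T^w=A_w\otimes A'_w$, and suppose the $A_w$ commute. Then each $U_i$ has a basis indexed by a set $S_i\subset G$. Addition is a bijection $S_1\times S_2\to S$, and $e_{k_1+k_2}$ is a multiple of the corresponding tensor product. Each component of nonzero degree acts on only one $U_i$. If $Q_i$ is the span of the degrees acting on $U_i$, then $S_i$ lies in a coset of $Q_i$. If $Q_i=G$, then $|S_i|\ge(p/(4s+1))^d$.

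**Proof** (a) Since $V_S$ is completely reducible, the commutant of $\mathfrak g$ is not scalar. It is stable under shifts, so it is spanned by operators of definite degree. Those of degree zero are diagonal, and hence scalar because $S$ is connected. So there is a nonzero one of degree $q_0\ne0$. Its kernel is stable under $\mathfrak g$ and the shifts, so it is invertible. It commutes with every $J_{-q}J_q$, which gives the claim.

(b) Rescale the $A_w$ and $A'_w$ so that they are representations of $G$, and let $S_1,S_2$ be their sets of characters. No character occurs twice in $V_S$, which gives the bases and the bijection.

A component has the form $N\otimes1+1\otimes N'$, with both parts of its degree $q$. If $q\ne0$ and both parts were nonzero, we would have $k_i,k_i+q\in S_i$ for some $k_1,k_2$. Then $k_1+k_2+q$ would have two representations.

The basis vectors of $U_i$ in one coset of $Q_i$ span a submodule, so only one coset occurs. Finally, if $J_q$ acts on $U_1$ and $k_1\in S_1\setminus(S_1-q)$, then $f_q$ vanishes on $k_1+S_2$. Hence $|S_1\setminus(S_1-q)|\le2sp^{d-1}/|S_2|\le4s|S_1|/p$, and Lemma 1.2 applies. The same holds for $S_2$. ■

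## 1.5 Mixing Systems

If all generators annihilate constant images, or all conserve ink, then $\{0\}$ is a band. We call a system *mixing* if $G\setminus\{0\}$ is a band.

**Theorem 1.2** Fix $d$ and $s$, and let $p$ be large. For every mixing system with $s$ taps, one of the following holds.

(i) There are nonzero real weights $b(k)=b(-k)$ such that every invariant is a function of the ink and the energy

$$\mathcal E(x)=\sum_{k\ne0}b(k)|\hat x(k)|^2.\tag{1.7}$$

(ii) The dimension $d$ is even. There are a nondegenerate alternating form $\sigma$ and nonzero numbers $\varphi(k)=\overline{\varphi(-k)}$ such that every invariant is a function of the ink and the eigenvalues of

$$M(x)=\sum_{k\ne0}\varphi(k)\hat x(k)W_k.\tag{1.8}$$

On the band, each component of degree $q\ne0$ acts as a multiple of $M\mapsto[W_q,M]$. No generator has more than $s^2$ such components.

If the generators are skew symmetric, the listed quantities are themselves invariant, with $b\equiv1$ in case (i).

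**Proof** Let $S=G\setminus\{0\}$. Since $p\nmid|S|$, Lemma 1.3(a) shows that $V_S$ is irreducible.

*There is only one factor.* Otherwise write $V_S=U_1\otimes U_2$ as in Lemma 1.3(b). A group commutator of two $A_w$ is a scalar $\lambda$ with $\lambda^p=1$. Taking determinants gives $\lambda^{\dim U_1}=1$, so $\lambda=1$ and the lemma applies.

If $Q_i\ne G$, a coset of $Q_i$ avoiding $0$ is a disjoint union of translates of $S_i$. Then $|S_i|>1$ divides both $p^d$ and $p^d-1$, which is impossible. So $Q_1=Q_2=G$, and $p^d>|S_1||S_2|\ge(p/(4s+1))^{2d}$. This fails for large $p$.

*Separating the constants.* A real Lie algebra has a Levi subalgebra stable under any given finite group of automorphisms (Mostow, 1956). Let $\mathfrak s\subset\mathfrak g_{\mathbf R}$ be one that is stable under shifts. Its complexification maps onto the simple algebra acting on $V_S$, and it acts trivially on the band $\{0\}$. By complete reducibility, $\mathbf C^G$ is the sum of $\mathfrak s\mathbf C^G$ and a fixed line. Both are stable under shifts, so they are the mean zero functions and the constants. Thus $\mathfrak s$ fixes constants, and acts on mean zero images as a real form of the simple algebra.

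*The defining modules.* In the $\mathfrak{so}$ and $\mathfrak{sp}$ cases the invariant bilinear form is unique up to scale, and can be taken real. Comparing dimensions, $\mathfrak s$ is the full real special linear, symplectic or orthogonal algebra of the mean zero images. The first two groups are transitive on nonzero vectors, so invariants then depend on the ink alone.

In the orthogonal case the shifts multiply the form by real $p$th roots of unity, so they preserve it. It therefore has the form (1.7). It is definite on the real plane belonging to each pair $\pm k$, so both indices of its signature are even. Its level sets, with the origin removed, are then connected, and by Witt's theorem they are orbits of the connected orthogonal group. This gives (i).

*The adjoint module.* Here $h^2=p^d$. After normalization, the irreducible matrices representing the shifts are the Weyl matrices of a nondegenerate form, which we index by their degrees. Let $M:V_S\to\mathfrak{sl}_h$ be a module isomorphism. It respects the shifts up to a character. Both sides contain exactly the nontrivial characters, so that character is trivial, and $Me_k=\varphi(k)W_k$.

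Let $\theta$ be the conjugation of $\mathfrak{sl}_h$ fixing $\mathfrak s$, and let $\theta_0(N)=-N^*$. Both commute with all $\operatorname{Ad}W_k$. The automorphism $\theta\theta_0$, lifted to $SL_h$, therefore fixes the central commutators $\zeta^{2\sigma(q,k)}$. Outer automorphisms invert the center, so $\theta\theta_0$ is inner. A matrix inducing it is a common eigenvector of the $\operatorname{Ad}W_k$, so $\theta\theta_0=\operatorname{Ad}W_l$ for some $l$. Now $\theta^2=1$ gives $2l=0$, so $\mathfrak s=\mathfrak{su}_h$. By Schur's lemma we may rescale $M$ so that real images go to Hermitian matrices. The orbits are then determined by eigenvalues.

A component of degree $q\neq0$ acts as an element of $\mathfrak{sl}_h$ of that degree, that is, as a multiple of $W_q$. By (1.6), $f_q(k)$ is a nonzero multiple of $\sin^2(2\pi\sigma(q,k)/p)$. This includes $k=0$ and $k=-q$, where both vanish. So $\zeta^{2\sigma(q,k)}$ is one of the characters $\zeta^{k\cdot(w+w')}$ with $w,w'\in B$, which leaves at most $s^2$ values of $q$.

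Finally, skew symmetric generators preserve both the constants and the mean zero images, and cannot produce a nonzero real scalar on either. Then $\mathfrak g_{\mathbf R}=\mathfrak s$, and in case (i) this is the orthogonal algebra of the Euclidean norm. ■

For signals ($d=1$) and volumes ($d=3$), a mixing system therefore has at most two independent invariants. For planar images the only way to have more is the algebra of the cellular flow, up to a filter $\varphi$ and the choice of $\sigma$.

# Part 2: Rotation Invariance

## 1.6 Overview

We now take $d=2$. Implementing a rotation requires derivative filters, and a rule for what happens near the edge of the frame. We leave both choices free.

Identify the Laurent monomial $X^w=X_1^{w_1}X_2^{w_2}$ with $T^w$. A *derivative pair* consists of real Laurent polynomials $R_1,R_2$, with exponents in $[-r,r]^2$, such that

$$R_j(1,1)=0,\qquad \partial_iR_j(1,1)=\delta_{ij}.\tag{1.9}$$

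This covers one-sided and central differences of every order, Sobel filters, and normalized truncated Gaussian derivatives.

**Definition 1.2** A *rotation generator* is a generator $J$ with taps in $[-r,r]^2$ such that

$$(Jx)(z)=z_1(R_2x)(z)-z_2(R_1x)(z)+(R_0x)(z)\tag{1.10}$$

at every pixel of some square window with at least $\varepsilon p$ pixels on a side. Here $z_1,z_2$ are integer coordinates on the window, and $R_0$ is any convolution with taps in the same range. Outside the window the coefficients of $J$ are arbitrary.

The term $R_0$ allows any center of rotation and any ordering of the products. The freedom outside the window allows zero padding, reflection, wrapping or tapering.

## 1.7 A No-Go Theorem

**Theorem 1.3** Fix $r$, a derivative pair, and $\varepsilon>0$. For every sufficiently large prime $p$ and every rotation generator $J$, there is an energy (1.7) such that every invariant of $J$ is a function of the ink and that energy.

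We show first that all nonzero frequencies lie in one band, and then apply Part 1. Put $s=(2r+1)^2$ and $\eta=\varepsilon^2/2$. Constants may depend on the fixed data, but not on $p$ or $J$.

If $z$ and $z+v$ lie in the window, the increment $\gamma_w(v)=c_w(z+v)-c_w(z)$ does not depend on $z$. By (1.9),

$$\sum_w\gamma_w(v)\,w=(-v_2,v_1).\tag{1.11}$$

### 1.7.1 One Band Contains Almost Everything

**Lemma 1.4** For each nonzero $v\in G$ there is a tap $w\neq0$ such that $\{q\cdot v:\hat c_w(q)\ne0\}$ has at least $\eta p$ nonzero elements.

**Proof** The assertion depends only on the line spanned by $v$. By the pigeonhole principle, this line contains a nonzero vector with integer coordinates of size at most $\sqrt p$. Take it as $v$. By (1.11), $\gamma_w(v)\ne0$ for some $w\ne0$.

The function $c_w(z+v)-c_w(z)-\gamma_w(v)$ has at least $(\varepsilon p-\sqrt p)^2\ge\eta p^2$ zeros. Some line parallel to $v$ contains at least $\eta p$ of them. On that line the function has mean $-\gamma_w(v)\neq0$. By Lemma 1.1 it involves at least $\eta p+1$ characters. ■

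**Lemma 1.5** Some band contains all but $O(p)$ frequencies.

**Proof** Let $Y$ be a union of bands, and put $\hat Y(v)=\sum_{k\in Y}\zeta^{k\cdot v}$. For $v\ne0$, Lemma 1.4 gives $q\in\Sigma$ with $|1-\zeta^{q\cdot v}|\ge2\eta$. By (1.4), $|\hat Y(v)|\,|1-\zeta^{q\cdot v}|\le4sp$. Hence $|\hat Y(v)|\le2sp/\eta$.

Let $\psi(k)$ be the fraction of $q\in\Sigma$ for which $k+q\in Y$. Using (1.4) on the left, and Parseval's identity with $|\Sigma|\ge\eta p$ on the right,

$$|Y|-4sp\le\sum_{k\in Y}(2\psi(k)-1)\le\sum_k\psi(k)^2\le\frac{|Y|^2}{p^2}+\frac{(2sp/\eta)^2}{\eta p}.\tag{1.12}$$

So either $Y$ or its complement has $O(p)$ elements. If we add the bands to $Y$ one at a time, a single band must cause the jump from the first case to the second. ■

### 1.7.2 The Remaining Frequencies

We use a theorem of Beukers and Smyth (2002), which Cohen (2022) also applied to a discrete uncertainty problem. Consider an irreducible complex Laurent polynomial in two variables which is not a monomial times a binomial $X^a-\lambda$. The theorem says that its number of zeros with both coordinates roots of unity is at most 22 times the area of its Newton polygon.

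**Lemma 1.6** Fix $C$. For large $p$, any set $Y$ of at most $Cp$ frequencies with no arrow leaving it is contained in $\{0\}$.

**Proof** Assume $Y\neq\emptyset$. Identify $k$ with $(\zeta^{k_1},\zeta^{k_2})$, and let $I\subset\mathbf C[X_1,X_2]$ be the ideal of $Y$. The derivation

$$\mathcal D=(X_1X_2)^r\,(R_2X_1\partial_1-R_1X_2\partial_2)\tag{1.13}$$

raises polynomial degrees by at most $4r$.

If $P\in I$ has degree less than $\varepsilon p$, then $\mathcal DP\in I$. Indeed, $J$ preserves the span of the modes in $Y$, and the convolution $P$ annihilates it. So $[P,J]e_k=0$ for $k\in Y$. At the corner of the window with the smallest coordinates, (1.10) shows that $[P,J]$ agrees with the convolution $(X_1X_2)^{-r}\mathcal DP$.

*An invariant ideal.* Take the reduced Gröbner basis of $I$ for a graded order. A leading monomial $X_1^iX_2^j$ satisfies $(i+1)(j+1)\le|Y|+1$. Different leading monomials have different $i$ and different $j$. Hence only $O(1)$ basis elements have degree at least $\varepsilon p/4$. There are therefore a constant $c>0$ and an integer $m\in[\varepsilon p/4,\varepsilon p/2]$ such that no basis element has degree in $(m,m+cp]$.

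Let $I'$ be generated by the basis elements of degree at most $m$. It contains every element of $I$ of degree at most $m+cp$. Since $cp\ge4r$, we get $\mathcal DI'\subset I'$. Also $I'\ne0$, since there are more than $|Y|$ monomials of degree at most $m$.

*The elements of $I'$ have no common factor.* Suppose an irreducible $\Gamma$ divides them all. Then $\Gamma$ has three properties.

First, its degree is bounded. Among polynomials of degree at most $m$, the multiples of $\Gamma$ have codimension at least $m\deg\Gamma/2$, while $I$ has codimension at most $Cp$.

Second, it vanishes at more than $cp$ points of $Y$. Otherwise, take a nonzero element of $I$ of degree at most $m$ and remove all its factors $\Gamma$. Multiply by one linear polynomial, not proportional to $\Gamma$, through each of those points. The result lies in $I$, has degree at most $m+cp$, and is not divisible by $\Gamma$.

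Third, $\Gamma$ divides $\mathcal D\Gamma$. To see this, apply $\mathcal D$ to an element of $I'$ containing the least possible power of $\Gamma$.

By the first two properties and the Beukers–Smyth theorem, $\Gamma$ is a monomial times $X^a-\lambda$, where $a$ is a bounded primitive vector and $\lambda^p=1$. By the third, $X^a-\lambda$ divides $a_1R_2-a_2R_1$. Only finitely many such Laurent polynomials can occur, and each has finitely many irreducible factors. For large $p$ this forces $\lambda=1$. The gradient of $a_1R_2-a_2R_1$ at $(1,1)$ is then a multiple of $a$. But by (1.9) it equals $(-a_2,a_1)$, a contradiction.

*Conclusion.* The zero set of $I'$ is thus finite. Since $\mathcal DI'\subset I'$, it is preserved by the local flow of $\mathcal D$, so it consists of equilibria. Hence $R_1=R_2=0$ on $Y$.

A nonzero $k\in Y$ is a point of order $p$. For large $p$, the Beukers–Smyth theorem shows that such a point can lie only on irreducible factors of $R_j$ of the form $X^a-1$. By (1.9), $a$ is then plus or minus the $j$th unit vector, so $k_j=0$. This holds for $j=1,2$, a contradiction. ■

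Let $S$ be the band of Lemma 1.5. Lemma 1.6 applies to the set of frequencies from which $S$ cannot be reached. The operator $-J^T$ is also a rotation generator, for the pair $-R_j(X^{-1})$ and a slightly smaller window, and its arrows are reversed. So the lemma also applies to the frequencies which cannot be reached from $S$. We conclude that $S=G\setminus\{0\}$ or $S=G$.

### 1.7.3 Completion of the Proof

If $S=G\setminus\{0\}$, Theorem 1.2 applies. Its case (ii) is impossible, since $|\Sigma|\ge\eta p>s^2$.

Now let $S=G$, as may happen with zero padding. Let $B_q$ be the common set of taps of $J_q$ and $J_{-q}$. For each vertex $w$ of its convex hull, the character $\zeta^{2k\cdot w}$ occurs in $f_q$. Two taps orthogonal modulo $p$ to the same nonzero vector are parallel over $\mathbf R$, because their determinant is a multiple of $p$ of size at most $2r^2$. These two facts give:

($*$) If $f_q$ has a period $q_0\ne0$, then every tap in $B_q$ is orthogonal to $q_0$ modulo $p$.

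If $V_S$ were reducible, Lemma 1.3(a) and ($*$) would put all taps of $J$ on one line, contrary to (1.11). So $V_S$ is irreducible. Suppose it has more than one factor. Then it has two, each of dimension $p$, and $T^w=A_w\otimes A'_w$.

*Suppose the $A_w$ commute.* By Lemma 1.3(b), the $Q_i$ are distinct lines and the $S_i$ are full cosets. If $J_q$ acts on $U_1$, then $f_q$ is periodic under $Q_2$, so its taps are orthogonal to $Q_2$. The same holds with the indices exchanged.

Choose a tap $u\ne0$ with $c_u$ nonconstant, and label the factors so that $u\perp Q_2$. The increments $c_w(z+u)-c_w(z)$ involve only nonzero degrees in $Q_1$. Hence $\gamma_w(u)\ne0$ only if $w\perp Q_2$, that is, only if $w$ is parallel to $u$. This contradicts (1.11).

*Suppose the $A_w$ do not commute.* Then they form a basis of $\operatorname{End}U_1$, and their degrees $q(w)$ run once through $G$. The $A'_w$ likewise form a basis, with degrees $-q(w)$. For $q=q(w)$, the component $J_q$ is thus a combination of $A_w\otimes1$ and $1\otimes A'_{-w}$. It follows that $J_{-q}J_q$ is a combination of $1$, $T^w$ and $T^{-w}$. If $B_q$ contains a nonzero tap, it has a nonzero vertex $u$, and then $w=\pm2u$. So at most $2s$ degrees involve a nonzero tap, contrary to Lemma 1.4.

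There is therefore one factor, of odd dimension $p^2$. By Theorem 1.1, $\mathfrak g$ contains the full special linear or orthogonal algebra. As in the proof of Theorem 1.2, the quadratic form in the second case can be taken real and is shift invariant. In either case $\mathfrak g_{\mathbf R}$ contains the corresponding real algebra of the mean zero images, acting trivially on constants. Its orbits were found in that proof, and Theorem 1.3 follows. ■

## 1.8 Kernels and Nonlinear Generators

**Corollary 1.1** Under the hypotheses of Theorem 1.3, let $K$ be a continuous kernel, Mercer or not.

(a) If $K$ is invariant in each argument under the shifts and $e^{tJ}$, then $K(x,y)$ depends only on the inks and energies of $x$ and $y$.

(b) Suppose $J$ is skew symmetric, and assume only that $K(gx,gy)=K(x,y)$ whenever $g$ is a shift or $e^{tJ}$. Then $K$ depends only on the two inks, $\|x\|$, $\|y\|$ and $x\cdot y$.

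**Proof** For (a), apply Theorem 1.3 in each argument. In (b), $\mathfrak g_{\mathbf R}$ contains the Euclidean orthogonal algebra of the mean zero images. Its connected group is transitive on pairs with a given Gram matrix. ■

In case (b), the kernel is unchanged when the pixels of both images are scrambled by the same permutation.

Burges also allows nonlinear generators, which today might come from a learned interpolation rule. Near a constant image they do no better.

**Corollary 1.2** Consider real analytic vector fields which vanish at a constant image, and whose linearizations there satisfy the hypotheses of Theorem 1.2 or 1.3. Near that image, their shifted copies have at most two functionally independent common analytic integrals. In case (ii) of Theorem 1.2 the bound is $p^{d/2}$.

**Proof** By the lemma of Ziglin (1982), given $m$ independent analytic germs, there are $m$ polynomials in them whose lowest order terms are independent. The lowest order term of an integral is an invariant of the linearized system. So $m$ is at most the codimension of a generic orbit, which was bounded above. ■

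## 1.9 Discussion

Counting one lost dimension per continuous generator is very far from correct on a pixel grid. The crude rotation (1.5) keeps $p$ invariants. Making its coefficients exactly linear on any fixed fraction of the frame leaves at most two, and no higher order stencil restores the others. The periodic frame alone does not explain this. On a continuous torus, translations and a radially tapered rotation preserve area, and hence preserve the whole gray level histogram.

The results concern exact invariance, for scalar images with cyclic shifts. They do not limit approximate invariants, such as the moments of smooth objects lying well inside the window. We have not optimized the thresholds on $p$, and we do not claim that they cover small images.

Any frame can be padded to a prime side. For composite sides the statements must change: on an even grid, for example, $z_1D_2-z_2D_1$ also conserves $\sum_z(-1)^{z_1}x(z)$. The classification for composite sides and for several channels remains open.

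## 1.10 Appendix

**Proof of Theorem 1.1:** Put $L=\delta p/(2s)$. Take $p$ so large that $L>\max(256,s^2+3)$ and $2^p>p^d$.

**Reduction to one factor.** The shifts of an irreducible $\mathfrak g$-submodule of $V_S$ are irreducible and span $V_S$. So $V_S$ is completely reducible, and $G$ permutes its isotypic components transitively. Let $V'$ be one of them, with stabilizer $H$, so that $V_S=\bigoplus_{w\in G/H}T^wV'$.

A character of $H$ has $|G/H|$ extensions to $G$, so it occurs at most $|G/H|$ times in $V_S$. It therefore occurs at most once in $V'$. If it does occur, the shifts of its eigenvector span all the modes $e_k$ which extend it. The operator $J_{-q}J_q$ commutes with shifts, so its eigenvalue on this vector is $f_q(k)$ for every such $k$. In particular, $J_{-q}J_q$ annihilates at most a fraction $1/L$ of the $H$-eigenbasis of $V'$.

The image of $\mathfrak g$ on $V'$ has fewer than $p$ simple ideals, so $H$ normalizes each. Fix one, $\mathfrak h$, with factor $U$, and write $V'=U\otimes U'$. Outer automorphism groups have order at most 6, so $H$ acts on $\mathfrak h$ by inner automorphisms. Choose lifts $\tilde w$ in the simply connected group. By Schur's lemma,

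$$T^w=\tilde w\otimes\tau(w)\qquad(w\in H).\tag{1.14}$$

If an operator $N$ commutes with all the lifts, then $N\otimes1$ is diagonal in the $H$-eigenbasis. Thus $U$ is multiplicity free for the finite group generated by the lifts.

For $p\ge7$, every elementary abelian $p$-subgroup of a simply connected simple complex group lies in a maximal torus (Steinberg, 1975). Outside type $A$ the center has order prime to $p$, so the lifts lie in a maximal torus. In type $A$ they do so if they commute. This leaves two cases.

**Case 1: The lifts lie in a maximal torus.** The weight spaces of $U$ are then lines. The $\tau(w)$ commute and have finite order, so $V'$ has an $H$-eigenbasis of the form $u_\mu\otimes u'_j$, with $\mu$ running over the weights. Each element of the root lattice determines a character of $H$, which we call its degree. Since the characters in $V'$ are distinct:

1. The difference of two distinct weights has nonzero degree.
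2. No nonzero character is both a difference obtained by changing $\mu$ and one obtained by changing $j$.

Every root is a difference of weights. By statement 1, the degree zero part of $\mathfrak h$ is therefore its Cartan subalgebra, which does not generate $\mathfrak h$. So some component $J_q$, with $q$ nontrivial on $H$, has a nonzero part $N\in\mathfrak h$. By statement 2, $J_q=N\otimes1$ and $J_{-q}=N^-\otimes1$ on $V'$, with $N^-\in\mathfrak h$.

The operator $N$ is a combination of root vectors of degree $q|_H$. It links the weights into disjoint chains and cycles of length $p$. It annihilates at most a fraction $1/L$ of the $u_\mu$, so some chain or cycle has at least $L$ weights.

By Howe (1995, Theorem 4.6.3), the nontrivial irreducible modules of simple Lie algebras with one dimensional weight spaces are:

- the defining modules;
- the exterior and symmetric powers for $\mathfrak{sl}_m$, and their duals;
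- the spin and half spin modules;
- modules of dimensions 7, 14, 27 and 56 for $G_2$, $C_3$, $E_6$ and $E_7$.

The last item is excluded because $L>256$.

Consider $\Lambda^n\mathbf C^m$ with $2\le n\le m-2$, or a spin or half spin module. Its weights can be identified with vectors in $\{0,1\}^m$: those with $n$ ones, all of them, or those of one parity. Here $m\ge9$. Roots have entries $0,\pm1$, with at most two nonzero.

For a root $\alpha$, the set $\{\mu\in\{0,1\}^m:\mu+\alpha\in\{0,1\}^m\}$ is a face containing at least a quarter of the cube. If two such faces meet, they share a weight $\mu$. Indeed, for exterior powers at most two ones and two zeros are prescribed, and for half spin modules a free coordinate fixes the parity. For distinct roots $\alpha,\alpha'$ of equal degree, the weights $\mu+\alpha$ and $\mu+\alpha'$ would then contradict statement 1. So at most four roots have any given degree. A chain or cycle changes at most eight coordinates, and has at most $256<L$ weights, a contradiction.

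Now consider the polynomials of degree $n\ge2$ in $y_1,\dots,y_m$; the dual differs only by an automorphism of $\mathfrak h$. Any two roots can be added to a common weight, so distinct roots have distinct degrees. After relabeling, $N$ and $N^-$ are nonzero multiples of $y_1\partial_2$ and $y_2\partial_1$, and $n+1\ge L$. Evaluating $N^-N$ on $y_1^jy_2^{n-j}$ gives

$$f_q(k_0+jq)=c\,(j+1)(n-j),\qquad0\le j\le n,\tag{1.15}$$

for some $k_0$ and some $c\ne0$. The left side is a combination of at most $s^2$ geometric sequences. Those with ratio different from one, together with $1,j,j^2$, are linearly independent on any $s^2+3$ consecutive integers, by the confluent Vandermonde determinant. This contradicts (1.15). Case 1 therefore gives only alternative (a).

**Case 2: $\mathfrak h=\mathfrak{sl}(E)$ and the lifts do not commute.** Their commutators are scalars, and define a nontrivial alternating bicharacter $\beta$ on $H$. Let $H_0$ be its radical, and write $|H/H_0|=h^2$, so that $h=p^j$ with $1\le j\le d/2$. By the finite Stone–von Neumann theorem, an irreducible representation with commutator $\beta$ has dimension $h$ and is determined by its central character. Hence $E=E_1\oplus\dots\oplus E_m$, with each $E_i$ irreducible of dimension $h$.

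The block diagonal subgroup of $SL(E)$ contains the lifts, and the lifts of $H_0$ are central in it. On any irreducible submodule of $U$ for this subgroup, the lifts therefore span an algebra of dimension at most $h^2$. The submodule is multiplicity free for that algebra, so its dimension is at most $h^2$.

In a basis adapted to the blocks, weights of $U$ are integer vectors of length $mh$, taken modulo constants. We claim that in every weight, all but at most two entries are equal. Otherwise we could permute the entries so that no value occurs more than $h-3$ times in the first block. The values in that block can then be split into two classes, each occupying at least three places. Permutations of the block give at least $\binom h3>h^2$ weights in one irreducible submodule, a contradiction.

Up to permutation, the highest weight is thus $(a,b,0,\dots,0)$. If $|a|+|b|\ge3$, moving along root strings produces a weight with exactly three nonzero entries, which the claim excludes. So $U$ is $E$, $S^2E$, $\Lambda^2E$, a dual of one of these, or the adjoint module.

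On $S^2E_1$ and $\Lambda^2E_1$ the lifts have commutator $\beta^2$, whose radical is again $H_0$, and the lifts of $H_0$ act by scalars. Each space is therefore a multiple of one irreducible representation of dimension $h$. Its dimension exceeds $h$, so it is not multiplicity free. This excludes the squares and their duals.

Finally, each $\mathfrak{sl}(E_i)$ contains every nontrivial character of $H/H_0$. The adjoint module can thus be multiplicity free only if $m=1$. This is alternative (b), with the lifts acting irreducibly on $E$.

If $V_S$ is irreducible, then $H=G$. Applying (1.14) to each simple ideal gives the last assertion of the theorem. ■

## References

A. Azulay and Y. Weiss. Why do deep convolutional networks generalize so poorly to small image transformations? *Journal of Machine Learning Research*, 20(184):1–25, 2019.

F. Beukers and C. J. Smyth. Cyclotomic points on curves. In *Number Theory for the Millennium I*, pages 67–85. A K Peters, 2002.

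C. J. C. Burges. Geometry and invariance in kernel based methods. In *Advances in Kernel Methods: Support Vector Learning*. MIT Press, 1998.

A. Cohen. Fractal uncertainty for discrete 2D Cantor sets. arXiv:2206.14131, 2022.

D. B. Fairlie, P. Fletcher, and C. K. Zachos. Trigonometric structure constants for new infinite-dimensional algebras. *Physics Letters B*, 218:203–206, 1989.

P. Fletcher. The uniqueness of the Moyal algebra. *Physics Letters B*, 248:323–328, 1990.

N. Gruver, M. Finzi, M. Goldblum, and A. G. Wilson. The Lie derivative for measuring learned equivariance. In *International Conference on Learning Representations*, 2023.

J. Hoppe. Diffeomorphism groups, quantization, and SU(∞). *International Journal of Modern Physics A*, 4:5235–5248, 1989.

R. Howe. Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond. In *The Schur Lectures (1992)*, Israel Mathematical Conference Proceedings 8, pages 1–182, 1995.

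K. Iohara and O. Mathieu. Classification of simple Lie algebras on a lattice. *Proceedings of the London Mathematical Society*, 106:508–564, 2013.

N. M. Katz and P. H. Tiep. Monodromy groups of Kloosterman and hypergeometric sheaves. *Geometric and Functional Analysis*, 31:562–662, 2021.

D. Levi, P. Tempesta, and P. Winternitz. Lorentz and Galilei invariance on lattices. *Physical Review D*, 69:105011, 2004.

L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society*, 55:961–962, 1949.

K. Modin and S. C. Preston. Zeitlin's model for axisymmetric 3-D Euler equations. arXiv:2408.11204, 2024.

G. D. Mostow. Fully reducible subgroups of algebraic groups. *American Journal of Mathematics*, 78:200–221, 1956.

C. Schlesinger, W. Gatterbauer, and R. Walters. Measuring learned equivariance: An information theoretic approach. arXiv:2610.17269, 2026.

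P. Simard, B. Victorri, Y. LeCun, and J. Denker. Tangent prop: A formalism for specifying selected invariances in an adaptive network. In *Advances in Neural Information Processing Systems 4*, 1992.

R. Steinberg. Torsion in reductive groups. *Advances in Mathematics*, 15:63–92, 1975.

T. Tao. An uncertainty principle for cyclic groups of prime order. *Mathematical Research Letters*, 12:121–127, 2005.

D. Testerman and A. E. Zalesski. Subgroups of simple algebraic groups containing regular tori, and irreducible representations with multiplicity 1 non-zero weights. arXiv:1403.1387, 2014.

V. Zeitlin. Finite-mode analogs of 2D ideal hydrodynamics: Coadjoint orbits and local canonical structure. *Physica D*, 49:353–362, 1991.

S. L. Ziglin. Branching of solutions and nonexistence of first integrals in Hamiltonian mechanics I. *Functional Analysis and Its Applications*, 16:181–189, 1982.
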